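# Ordinal Spherical Multidimensional Scaling from One Arbitrary Cut per Object

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coda and Arias-Castro recently showed that objects filling an open subset of the unit sphere are determined, up to an orthogonal transformation, when every object ranks all the others by similarity. We show that on spheres of dimension at least two, each ranking can be replaced by a single cut into similar and dissimilar objects. The radius of the cut is unknown and may depend on the object in a completely arbitrary way, within fixed bounds. Neither the radii nor the embedding need be continuous, or even measurable. We deduce that finite embeddings which respect one cut per object converge uniformly to the underlying configuration, provided they do not concentrate on a hyperplane.

## 1 Introduction

Ordinal multidimensional scaling (MDS) places objects in a geometric space using only comparisons between their similarities. The first theoretical question about such a procedure is whether the comparisons determine the configuration. For the unit sphere in $\mathbb R^p$, this was answered by Coda and Arias-Castro [5, Th. 3.7 and 3.8]. For $p\ge3$, they show that a non-constant map on an open cap which weakly preserves all triplet comparisons is orthogonal, and they deduce uniqueness in the large-sample limit.

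Knowing all triplet comparisons amounts to having a full ranking from each object. Data are often much coarser. In the "pick any" format of Coombs [6], one only records which objects are judged similar to a given one. The standard for calling two objects similar is unknown, and it need not be consistent from one object to the next. This leads to our question: *If each object only splits the others into a near group and a far group, at a radius of its own choosing, is the configuration still determined in the large-sample limit?*

The answer is yes when $p\ge3$. Suppose that the objects fill a connected open set, large enough compared with the radii, and that $r$ is any function with values in a compact subinterval of $(0,\pi/2)$. Theorem 3.8 shows that every map $f$ into the sphere satisfying
$$\operatorname{dist}(x,y)<r(x)<\operatorname{dist}(x,z)\ \Rightarrow\ \langle f(x),f(y)\rangle>\langle f(x),f(z)\rangle$$
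is orthogonal. A negligible set of ties is also allowed.

The difficulty comes from the arbitrary radii. Take a dense open set that is a union of caps whose radii have a small sum. Every object can choose a cut whose boundary misses this set, so one cannot move from one cut to another by continuity. We work instead with the measure of the union of the boundaries, which is controlled by the spherical maximal theorem.

### 1.1 Related Work

The continuum formulation of ordinal MDS is due to Shepard [16]. In Euclidean space, uniqueness from complete comparisons was proved in [11, 1, 2], and rates of convergence appear in [1, 7]. Our passage from the continuum to finite samples follows the compactness argument of [1, 5].

Data with one cut per object form a directed neighborhood graph. Terada and von Luxburg [18] study the embedding of nearest-neighbor graphs. Hashimoto, Sun and Jaakkola [9] recover Euclidean distances when the radii tend to zero and, after rescaling, converge uniformly to a continuous function. The Beckman–Quarles theorem [3] concerns maps preserving one distance, the same at every point. In all these works, nearby objects use nearly the same radius.

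We borrow several tools. The maximal theorem is due to Stein [17] and Bourgain [4], and we use the refinement of Schlag and Sogge [15]. Polynomial partitioning is due to Guth and Katz [8]. Section 2 is in the spirit of Khovanskii's work on the rectification of circles [10], and its planar case uses Darboux's classical method of invariant polynomials.

### 1.2 Outline of the paper

Section 2 treats analytic maps that send a family of subspheres to subspheres. Section 3 states the MDS problem in the discrete setting, solves it in the continuum by a reduction to Section 2, and then returns to finite samples.

### 1.3 Background and notation

Throughout, $p\ge3$, $d=p-1$, and $\mathbb S$ is the unit sphere of $\mathbb R^p$, with geodesic distance $\operatorname{dist}$ and exponential map $\exp$. The *subsphere* about $x$ of radius $r$ is $\{y\in\mathbb S:\langle x,y\rangle=\cos r\}$. Two subspheres *cross* if one has points strictly on both sides of the other; they then meet transversally. We fix $0<r_0\le r_1<\pi/2$, and call a subsphere *admissible* if its radius lies in $[r_0,r_1]$.

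A Möbius map is a projective map of $\mathbb R^p$ preserving $\mathbb S$. It is given by a Lorentz matrix $L$ acting on the vectors $(y,1)$. It sends the subsphere $\langle x,\cdot\rangle=t$ to the one with coefficients $L(x,t)$. Analytic always means real-analytic.

Measure, written $|\cdot|$, means outer surface measure, so no set needs to be measurable. We use the following facts freely.

- A non-null set split into countably many parts has a non-null part.
- Almost every point of a set is a density point of it.
- If each $x\in G$ has a parameter in a separable metric space, then almost every $x\in G$ is *essential*: each neighborhood of its parameter contains the parameters of a non-null part of $G$.

**Lemma 1.1.** (a) *If $Z$ is null, then for almost every $x$, it meets every admissible subsphere about $x$ in a null subset of that subsphere.*

(b) *There are $\theta<2/p$ and $C$ such that $|A|^\theta\le C|Y|$ whenever $Y$ contains an admissible subsphere about each point of $A$.*

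*Proof.* We use the local smoothing estimates of [15] in the following form. For every $\theta_0>1/d$, there are $1<a\le q<\infty$ with $a/q<\theta_0$, and $s>1/q$, such that the spherical mean operator is bounded from $L^a(\mathbb R^d)$ to $W^{s,q}_{\rm loc}(\mathbb R^d\times(0,\infty))$. Take $\theta_0=2/p$.

Restrict the centers to a small cap, and project stereographically from its antipode. This changes the center and radius by a diffeomorphism, which preserves $W^{s,q}_{\rm loc}$, and it changes surface measures by bounded factors. By Sobolev embedding in the radius, the maximal mean over admissible subspheres is bounded from $L^a(\mathbb S)$ to $L^q(\mathbb S)$. Apply this to indicators of open sets containing $Z$ or $Y$, and put $\theta=a/q$. ∎

The next lemma is a form of a classical theorem on contingents [14, Ch. IX].

**Lemma 1.2.** *Let $G\subset\mathbb S$, let $t:G\to(0,1)$ be any function, and put $S_x=\{y\in\mathbb S:\langle x,y\rangle=t(x)\}$. For almost every $x\in G$, one of the following holds.*

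(I) *$x$ is a density point of a subset of $G$ that contains $x$ and on which $t$ agrees with a $C^1$ function.*

(II) *Every $(v,\tau)\in x^\perp\times\mathbb R$ is a limit of $(u_j-x,\,t(u_j)-t(x))/h_j$, with $u_j\in G$ and $h_j\downarrow0$.*

*In either case, there is a point $b$ in the hyperplane of $S_x$ such that, for every $v\perp x$, some $u_j\in G$ and $h_j\downarrow0$ satisfy*
$$\big(\langle u_j,y\rangle-t(u_j)\big)/h_j\to\langle v,y-b\rangle\quad\text{uniformly in }y\in S_x.\tag{1.1}$$
*In particular, every open piece of $S_x$ is crossed by some $S_u$, $u\in G$.*

*Proof.* Work in local coordinates. Where (II) fails, the graph of $t$ misses a truncated open cone with vertex $(x,t(x))$ and rational shape. Points with the same shape lie locally on a Lipschitz hypersurface. Up to a set of $d$-dimensional measure zero, these hypersurfaces are covered by countably many $C^1$ hypersurfaces. Their points with a vertical tangent plane project to a null set, by Sard's theorem. Their other points lie on countably many $C^1$ graphs, which gives (I).

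For (1.1), take $b=t(x)x+\nabla t(x)$ in case (I), and $b=t(x)x$ in case (II). The last claim holds because, on any open piece of $S_x$, some $\langle v,\cdot-b\rangle$ changes sign. ∎

## 2 Analytic families of subspheres

Let $t=\cos r$ be analytic on an open set $U\subset\mathbb S$, with values in $(0,1)$, and define $S_x$ as above. For $y\in S_x$, let $\nu$ be the inner unit normal at $y$. Then $x=\exp_y(s\nu)$, where $s=r(\exp_y(s\nu))$. For fixed $x$, the $s$-derivative of the right side is linear in the direction from $x$ to $y$, so it equals $1$ only on a null subset of $S_x$. Hence, for almost every $y\in S_x$,
$$(y,\nu)\text{ are local coordinates on }\{(x,y):y\in S_x\}.\tag{2.1}$$

We say that a map $g$ is *central* if there are $b\ne0$, $b'\in\mathbb R^p$ and an invertible matrix $T$ such that
$$(g(y)-b')\wedge T(y-b)=0\quad\text{for all }y\text{ in its domain}.$$
Möbius maps are central, since they send the lines through a generic point $b$ to the lines through its image.

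**Proposition 2.1.** *Let $U,V\subset\mathbb S$ be connected and open, and let $g:V\to\mathbb S$ be an analytic local diffeomorphism that is not Möbius. Suppose that each $S_x$, $x\in U$, meets $V$, and that $g$ maps $S_x\cap V$ into $\{\langle c(x),\cdot\rangle=t'(x)\}$, where $c:U\to\mathbb S$ and $t'$ are analytic. Then $t(x)=\langle x,b\rangle$ for some $b\neq0$. If $c$ is a local diffeomorphism, then $g$ is central, and $c(x)=Bx/\|Bx\|$ for an invertible $B$.*

*Proof.* Use stereographic coordinates on both sides. By (2.1), for $(y,\nu)$ in an open set, the family contains a subsphere
$$\{y+v:\langle\nu,v\rangle=\kappa\|v\|^2/2\},$$
where $\kappa=\kappa(y,\nu)$ is analytic and homogeneous of degree one in $\nu$. Put $A=dg_y$. The image has an equation of the same form at $g(y)$, with normal $A^{-\top}\nu$ and some coefficient $\kappa'$.

The map $g$ is not conformal. For $d\ge3$, this follows from Liouville's theorem. For $d=2$, a conformal $g$ is holomorphic up to a reflection. Along the image of a circle with unit tangent $\tau$, the derivative of the curvature is then a positive multiple of $\operatorname{Im}(\tau^2\mathcal Sg)$, where $\mathcal S$ is the Schwarzian derivative. This would vanish for an open set of $(y,\tau)$, making $g$ Möbius.

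By analyticity, we may therefore work where $A$ is not conformal. We first show that $\kappa$ and $\kappa'$ are linear in $\nu$.

*The case $d\ge3$.* Put $D(v)=A^{-1}d^2g_y(v,v)$. Differentiating twice along a curve in the subsphere gives
$$\kappa\|v\|^2-\kappa'\|Av\|^2+\langle\nu,D(v)\rangle=0\quad\text{for }v\perp\nu.$$
Hence, for some vector $m$,
$$\kappa\|v\|^2-\kappa'\|Av\|^2+\langle\nu,v\rangle\langle m,v\rangle=-\langle\nu,D(v)\rangle\quad\text{for all }v.$$
Fix $y$, and view this as a linear system for $(\kappa,\kappa',m)$ depending polynomially on $\nu\in\mathbb C^d\setminus\{0\}$.

If the system has a nontrivial kernel, then $\langle\nu,v\rangle$ divides a nonzero member of the pencil spanned by $\|v\|^2$ and $\|Av\|^2$. That member has rank at most $2<d$, so there are finitely many possibilities for it up to scale. Thus the system is injective outside finitely many complex lines. It is also solvable outside these lines, because the relevant minors vanish on an open set of real $\nu$.

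So $\kappa$ and $\kappa'$ extend holomorphically outside a set of codimension at least two, and hence to $\mathbb C^d$. Being homogeneous of degree one, they are linear.

*The case $d=2$.* Let $J$ be the rotation by $\pi/2$. Regard $\kappa$ as a function of the tangent vector $v$, with $\nu=Jv$, and likewise regard $\kappa'$ as a function of $Av$. Each is then curvature times speed.

Let $\mathbb K$ be the field of quotients of real-analytic functions of $y$. Differentiation along the circles, at constant speed, is the derivation
$$\mathcal D=v\cdot\partial_y+\kappa\,\partial_\phi,\qquad\partial_\phi=Jv\cdot\partial_v,$$
of the polynomial ring $\mathbb K[v,\kappa]$. Put
$$q=\|Av\|^2,\qquad N=\det(\mathcal Dg,\mathcal D^2g)=C(v)+\det(A)\|v\|^2\kappa,$$
where $C$ is a cubic form. Then $\kappa'=N/q$. The image curvature $N/q^{3/2}$ is constant along each circle, so the homogeneous polynomial $2q\,\mathcal DN-3N\,\mathcal Dq$ vanishes at $\kappa=\kappa(y,v)$. It has degree two in $\kappa$, with leading coefficient $-3\det(A)\|v\|^2\partial_\phi q\ne0$.

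Let $P=\sum_{i\le m}a_i(v)\kappa^i$, with $m\in\{1,2\}$, be its irreducible factor vanishing at $\kappa(y,v)$. Since $\mathcal DP$ also vanishes there, $\mathcal DP=(\alpha\kappa+\beta)P$, with $\alpha\in\mathbb K$ and $\beta$ linear in $v$. The top coefficients give $\partial_\phi a_m=\alpha a_m$. As $a_m$ is real and periodic in the angle of $v$, it follows that $\alpha=0$ and that $a_m$ is a multiple of a power of $\|v\|^2$. The other coefficients give
$$\partial_\phi a_{i-1}=\beta a_i-v\cdot\partial_ya_i.$$
On forms of positive degree, $\partial_\phi$ is invertible modulo $\|v\|^2$. So if $\|v\|^2$ divided $a_m$, it would divide every $a_i$, contrary to irreducibility. We may therefore take $a_m=1$.

The same argument applies to $g^{-1}$. Thus $\kappa'$ also has a monic homogeneous minimal polynomial, of the same degree $m$. If $m=2$, the two discriminants are nonzero quadratic forms $\delta,\delta'$ in $v$ with
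$$q^2\delta'=\det(A)^2\|v\|^4\delta.$$
Since $q$ and $\|v\|^2$ are coprime, $\|v\|^4$ would divide $\delta'$, which is impossible. So $m=1$, and $\kappa,\kappa'$ are linear.

*Conclusion.* Return to $\mathbb R^p$, and extend $t$ homogeneously with degree one. The equations of our subspheres through $y$ depend linearly on $\nu$, so they span a space of dimension $d$. The hypersurface $\{x:\langle x,y\rangle=t(x)\}$ is therefore locally a hyperplane, and $t$ is linear on it. Hence the Hessian form of $t$ at $x$ vanishes on $(y-\nabla t(x))^\perp$. As $y$ varies in $S_x$, these hyperplanes cover an open set. So the Hessian vanishes, and $t(x)=\langle x,b\rangle$. Here $b\ne0$ because $t>0$.

If $c$ is a local diffeomorphism, the same argument gives $t'(x)=\langle c(x),b'\rangle$. Thus, locally,
$$\langle x,y-b\rangle=0\ \Rightarrow\ \langle c(x),g(y)-b'\rangle=0.$$
So $c$ sends an open set of great subspheres, and therefore an open set of great circles, to great subspheres and great circles. By analyticity it preserves all great circles. The local fundamental theorem of projective geometry gives $c(x)=Bx/\|Bx\|$. The last display then shows that $g$ is central, with $T=B^{-\top}$. ∎

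We will recognize orthogonal maps in two ways.

**Lemma 2.2.** (a) *If a Möbius map $g$ sends some admissible subsphere about $y$ onto a subsphere about $g(y)$, for a non-null set of $y$, then $g$ is orthogonal.*

(b) *If $B$ is invertible and $y\mapsto By/\|By\|$ is central on a non-null set, then this map is orthogonal.*

*Proof.* (a) We have $(g(y),1)=\lambda L(y,1)$ and $(g(y),t')=\lambda'L(y,t)$, with $\lambda,\lambda'\ne0$ and $t<1$. Writing $e=(0,1)$ and subtracting,
$$(\lambda-\lambda')L(y,1)=(1-t')e-\lambda'(1-t)Le.$$
Choose $y$ with $L(y,1)\notin\operatorname{span}(e,Le)$. Both sides then vanish, so $Le$ is parallel to $e$. This means that $g$ is orthogonal.

(b) By analyticity, $(By-\|By\|b')\wedge T(y-b)=0$ on all of $\mathbb S$. The part that is odd in $y$ reads
$$By\wedge Tb+\|By\|\,b'\wedge Ty=0.$$
Since $Tb\ne0$, one coordinate of this identity gives $\ell_1(y)\|y\|=\ell_2(y)\|By\|$ on $\mathbb R^p$, for nonzero linear forms $\ell_1,\ell_2$. After squaring, the irreducible polynomial $\|y\|^2$ must divide $\|By\|^2$. ∎

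## 3 Spherical multidimensional scaling from cuts

### 3.1 Discrete setting

We are given a set $N_i\subset\{1,\dots,n\}$ containing $i$, for each object $i$. The task is to
$$\text{find }x'_1,\dots,x'_n\in\mathbb S\text{ such that }\langle x'_i,x'_j\rangle\ge\langle x'_i,x'_k\rangle\text{ whenever }j\in N_i,\ k\notin N_i.\tag{3.1}$$
In the realizable setting, $N_i$ consists of the $j$ with $\operatorname{dist}(x_i,x_j)<\rho_i$, for unknown points $x_i\in\mathcal X$ and unknown radii $\rho_i\in[r_0,r_1]$.

From now on, $\mathcal X\subset\mathbb S$ is a set whose interior is connected, is dense in $\mathcal X$, and contains an open cap of angular radius $8r_1$. The whole sphere qualifies for every $r_1<\pi/2$, and any non-empty connected open set qualifies for small $r_1$. We write $\mathcal B_j$ for the concentric open cap of radius $jr_1$.

### 3.2 Continuum setting

Let $r:\mathcal X\to[r_0,r_1]$ be any function. We say that $f:\mathcal X\to\mathbb S$ *respects* $r$ if
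$$\operatorname{dist}(x,y)<r(x)<\operatorname{dist}(x,z)\ \Rightarrow\ \langle f(x),f(y)\rangle\ge\langle f(x),f(z)\rangle\tag{3.2}$$
for all $x,y,z\in\mathcal X$, and if for each $x$ the inequality is strict for $y,z$ outside a null set. Theorem 3.8 shows that such an $f$ is orthogonal.

The restriction $p\ge3$ is necessary. On the circle, for an integer $m\ge5$ and small $\varepsilon>0$, the map $\phi\mapsto\phi+\varepsilon\sin(m\phi)$ strictly respects $r\equiv2\pi/m$.

A *cut* is a quadruple $\gamma=(x,t,c,t')\in\mathcal X\times[\cos r_1,\cos r_0]\times\mathbb S\times[-1,1]$. It defines the affine functions
$$H_\gamma=\langle x,\cdot\rangle-t,\qquad H'_\gamma=\langle c,\cdot\rangle-t',$$
whose zero sets in $\mathbb S$ are $S_\gamma$ and $S'_\gamma$. Let $t'(x)$ be the infimum of $\langle f(x),f(y)\rangle$ over $\operatorname{dist}(x,y)<r(x)$, and let $\Gamma$ be the closure of the set of cuts $(x,\cos r(x),f(x),t'(x))$.

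Call $c$ a *value at* $x$ if $(x,t,c,t')\in\Gamma$ for some $t,t'$. This is a closed relation, and $f(x)$ is a value at $x$. From (3.2),
$$H_\gamma(y)\,H'_\gamma(c)\ge0\quad\text{for all }\gamma\in\Gamma\text{ and all values }c\text{ at }y.\tag{3.3}$$
In particular, a continuous choice of values along a curve transversal to $S_\gamma$ sends the intersection point into $S'_\gamma$. There are also a countable dense set $\Gamma_0\subset\Gamma$ and a null set $\mathcal N$ such that
$$\gamma\in\Gamma_0,\quad y,z\notin\mathcal N,\quad H_\gamma(y)>0>H_\gamma(z)\ \Rightarrow\ H'_\gamma(f(y))>H'_\gamma(f(z)).\tag{3.4}$$
Only these properties of $\Gamma$ and $f$ are used below.

We first find points at which many cuts meet, and show that $f$ is affine to first order there. Using those points as centers, we show that $f$ is algebraic along their subspheres. This brings us to the situation of Section 2.

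**Lemma 3.1.** *There is a non-null set of $y\in\mathcal B_2$ lying on $d+1$ subspheres $S_\gamma$, $\gamma\in\Gamma$, any $d$ of whose normals at $y$ are independent.*

*Proof.* Consider only cuts with $x\in\mathcal B_1$, and represent $S_\gamma$ by $\xi=x/t\in\mathbb R^p$. It passes through $y$ when $\langle\xi,y\rangle=1$, and its normal there is $\xi-y$. If $y$ lacks the stated property, these normals lie in at most $d$ hyperplanes of $y^\perp$. The corresponding points $\xi$ then lie in at most $d$ flats of dimension $p-2$.

Let $\bar t(x)$ be the largest $t$ occurring in $\Gamma$ over $x$; it is upper semicontinuous. Let $\mu$ be the image of surface measure on $\mathcal B_1$ under $x\mapsto x/\bar t(x)$. If $\mu$ charges an algebraic hypersurface, then $\bar t$ agrees with an analytic function on a set of positive measure. The lemma then follows from (2.1) and Fubini's theorem.

Otherwise, apply polynomial partitioning [8] to $\mu$. For every $D$, there is a nonzero polynomial of degree at most $D$ such that each component $O_i$ of the complement of its zero set has $\mu(O_i)=O(D^{-p})$. A flat of dimension $p-2$ meets $O(D^{p-2})$ components [12]. Let $Y_i$ be the union of our subspheres with $\xi\in O_i$. If the lemma failed, Lemma 1.1(b) would give
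$$D^{p-2}\gtrsim\sum_i|Y_i|\gtrsim\sum_i\mu(O_i)^\theta\gtrsim D^{p(1-\theta)}.$$
This is false for large $D$, because $p\theta<2$. ∎

Call an interior point $y\in\mathcal X\setminus\mathcal N$ *good* if it is a density point of each of the following sets:

- $f^{-1}(O)$, for every neighborhood $O$ of $f(y)$;
- $\bigcup_{\gamma\in E}S_\gamma$, for every open $E\subset\Gamma$ such that this union contains $y$.

Using countable bases, we see that almost every interior point is good.

Suppose that a good point $y$ lies on $S_\gamma$, where $\gamma\in\Gamma$, and let $\nu$ be the tangential gradient of $H_\gamma$ at $y$. Given $w\perp y$ and $h_j\downarrow0$, a diagonal argument gives cuts tending to $\gamma$ whose subspheres pass within $o(h_j)$ of $\exp_y(h_jw)$. We may take these cuts $\gamma_j$ in $\Gamma_0$, and then
$$H_{\gamma_j}(\exp_y(h_jv))/h_j\to\langle\nu,v-w\rangle\quad\text{locally uniformly in }v.\tag{3.5}$$
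Taking $v=0$ and $w=\pm\nu$, and using (3.3), shows that *every value at $y$ lies on $S'_\gamma$.*

A *family* is a non-null set $G$, together with a cut $(x,t(x),c(x),t'(x))\in\Gamma$ for each $x\in G$, whose subsphere lies in $\mathcal B_8$. We index $H,H',S,S'$ by $x$. The family is *regular* if each $x\in G$ has a linear isomorphism $A:x^\perp\to c(x)^\perp$ and positive numbers $s(h)\to0$ such that, as $h\to0$,
$$c(u)=c(x)+s(h)Aw+o(s(h))\quad\text{uniformly over }u=\exp_x(hw)\in G,\ \|w\|\le1.\tag{3.6}$$
Non-null parts of a regular family are regular. Applying (3.6) at a density point shows that $c$ maps no non-null set into a submanifold of dimension less than $d$.

**Lemma 3.2.** *There is a regular family contained in $\mathcal B_2$.*

*Proof.* Let $y$ be a good point as in Lemma 3.1, with cuts $\gamma_0,\dots,\gamma_d$. Let $\nu_i$ and $\nu'_i$ be the tangential gradients of $H_{\gamma_i}$ at $y$ and of $H'_{\gamma_i}$ at $f(y)$.

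We claim that any $d$ of the $\nu_i'$ are independent. Otherwise, a nontrivial combination $\sum\beta_iH'_{\gamma_i}$ of $d$ of the functions vanishes to first order at $f(y)$. It is then a multiple of $\langle f(y),\cdot\rangle-1$, so we may assume that it is nonpositive on $\mathbb S$. Let $O$ be the open set on which $\beta_iH_{\gamma_i}>0$ for all $\beta_i\ne0$. By (3.3), every term $\beta_iH'_{\gamma_i}\circ f$ vanishes on $O\cap\mathcal X$. So $f$ maps this set into some $S'_{\gamma_i}$.

To first order at $y$, the set $O$ is a non-empty open cone. By (3.5), for every $m$ we can find $m^d$ points of $O\cap\mathcal X\setminus\mathcal N$, arranged in a grid, that are pairwise strictly separated by $dm$ cuts from $\Gamma_0$. By (3.3) and (3.4), their images have distinct sign vectors for the corresponding functions $H'$. But $dm$ affine functions have only $O(m^{d-1})$ sign vectors on a sphere of dimension at most $d-1$ [13]. This proves the claim.

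The values at $y$ therefore lie on a line, so there are at most two. Choose a closed rational ball containing $f(y)$ and no other value at $y$. One ball serves for a non-null set $G$ of such points $y$, and $f|_G$ is continuous. Keep only the density points of $G$, and choose cuts with $c=f$.

Fix $y\in G$. Let $s(h)$ be the supremum of $\|f(u)-f(y)\|$ over $u\in G$ within distance $h$ of $y$. It is positive by (3.4) and (3.5). Consider any Hausdorff limit $\mathcal G$, as $h\to0$, of the sets
$$\Big\{\Big(w,\ \frac{f(\exp_y(hw))-f(y)}{s(h)}\Big):\|w\|\le1,\ \exp_y(hw)\in G\Big\}.$$
It projects onto the closed unit ball of $y^\perp$ and contains $(0,0)$. Its second coordinates lie in $f(y)^\perp$ and have maximal norm $1$. By (3.3) and (3.5), any two of its elements satisfy
$$\langle\nu_i,w-\tilde w\rangle>0\ \Rightarrow\ \langle\nu'_i,w'-\tilde w'\rangle\ge0.$$
So there are nondecreasing functions $\psi_i$ on $(-\|\nu_i\|,\|\nu_i\|)$ such that $\langle\nu'_i,w'\rangle=\psi_i(\langle\nu_i,w\rangle)$ whenever $\langle\nu_i,w\rangle$ is a continuity point of $\psi_i$.

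Let $\sum\alpha_i\nu_i=0$ and $\sum\alpha'_i\nu'_i=0$ be the unique relations up to scale. All their coefficients are nonzero. We have $\sum\alpha'_i\psi_i(\langle\nu_i,w\rangle)=0$ almost everywhere. Taking the gradient shows that the distributions $(\alpha'_i/\alpha_i)\psi_i'(\langle\nu_i,w\rangle)$ coincide. Their common value is invariant along every $\nu_i^\perp$, so it is a constant $\lambda$.

For each $w$ in the closed ball, at least $d$ of the numbers $\langle\nu_i,w\rangle$ lie in the domain of the corresponding $\psi_i$. Hence $\mathcal G$ is the graph of the linear map $A$ with $A^\top\nu'_i=\lambda(\alpha_i/\alpha'_i)\nu_i$. The normalization and the monotonicity determine $\lambda$ and show that it is nonzero. Thus $A$ is invertible and does not depend on the limit chosen, which gives (3.6). ∎

**Lemma 3.3.** *For almost every $x$ in a regular family, there are points $b,b'$ in the hyperplanes $\{H_x=0\}$, $\{H'_x=0\}$ and an isomorphism $R:x^\perp\to c(x)^\perp$ such that $f(y)-b'$ is a nonzero multiple of $R(y-b)$ for almost every $y\in S_x$.*

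*Proof.* We may assume that Lemma 1.2 applies at $x$ and, by Lemma 1.1(a), that almost every $y\in S_x$ is good. Take $b$ from Lemma 1.2, and put $R=A^{-\top}$. For good $y\in S_x$ we have $f(y)\in S'_x$, so (3.6) gives
$$\frac{H'_u(f(y))}{s(h)}=\langle Aw,f(y)\rangle-\frac{t'(u)-t'(x)}{s(h)}+o(1).\tag{3.7}$$

In case (II), let $y,z\in S_x$ be good, and suppose that $\|v\|<1$ and $\langle v,y\rangle>\tau>\langle v,z\rangle$. Then (3.3) and (3.7) give $\langle Av,f(y)-f(z)\rangle\ge0$. Hence $f(y)-f(z)$ is a multiple of $R(y-z)$. No three points of $S_x$ are collinear, so the factor is the same for all pairs. Thus $f(y)=b'+\lambda R(y-b)$ at all good points.

In case (I), fix $h_j\downarrow0$. For $\|w\|<1$, choose $u_j(w)=\exp_x(h_jw+o(h_j))$ in the subset given by (I), with $u_j(0)=x$. Put $\sigma_j(w)=(t'(u_j(w))-t'(x))/s(h_j)$.

Suppose that $y\in S_x$ is good and $\langle v,y-b\rangle>0$. The set where $H_{u_j(w+v)}>0>H_{u_j(w)}$ contains a ball of radius comparable to $h_j$, at distance $O(h_j)$ from $y$. It therefore contains points $z_j$ with $f(z_j)\to f(y)$. Applying (3.3) at $z_j$ and subtracting,
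$$\limsup_j\,[\sigma_j(w+v)-\sigma_j(w)]\le\langle Av,f(y)\rangle.$$
If $\langle v,y-b\rangle<0$, the reverse inequality holds for the lower limit.

Almost every $y\in S_x$ is also a density point, within $S_x$, of the preimage of each neighborhood of $f(y)$. Take such a $y$, and take $v\perp y-b$ not normal to $S_x$ at $y$. Approaching $y$ from both sides of the hyperplane $\langle v,\cdot-b\rangle=0$, we get
$$\sigma_j(w+v)-\sigma_j(w)\to\langle Av,f(y)\rangle.$$
As $y$ varies, these vectors $v$ span $x^\perp$. Moving successively along a basis of them shows that $\sigma_j$ converges near $0$ to a linear function. Write it as $\langle Aw,b'\rangle$, with $H'_x(b')=0$. Now (3.3) and (3.7) show, for good $y\in S_x$, that $\langle w,y-b\rangle>0$ implies $\langle Aw,f(y)-b'\rangle\ge0$. So $f(y)-b'$ is a multiple of $R(y-b)$ if $y\ne b$.

Finally, in both cases, let $y,z\in S_x$ be good, with $y-b$ and $z-b$ independent. By (1.1), they are strictly separated by a cut in $\Gamma$, and hence by one in $\Gamma_0$. So $f(y)\ne f(z)$. It follows that $f\neq b'$ almost everywhere on $S_x$. ∎

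Thus $f(y)$ is an intersection point of $S'_x$ with the line $b'+\mathbb R\,R(y-b)$. Off a closed null subset of $S_x$, the intersection points other than $b'$ are locally given by at most two analytic local diffeomorphisms into $S'_x$. These maps depend analytically on $\omega=(x,t,c,t',b,b',R)$.

Call such a map $\varphi$, on a non-empty open piece of $S_x$, a *branch* if $\varphi(y)$ is a value at $y$ throughout that piece. Since being a value is a closed relation, the domains of the branches are dense in $S_x$.

**Lemma 3.4.** *Let $G$ be a regular family, with a branch $\varphi_x$ chosen for each $x\in G$. There are a non-null $E\subset G$, a connected open set $V$, and a central analytic local diffeomorphism $g:V\to\mathbb S$ such that $\varphi_x=g$ on $S_x\cap V\ne\varnothing$ for all $x\in E$. Moreover, one of the following holds.*

(A) *$c(x)=Bx/\|Bx\|$ on $E$, for an invertible $B$.*

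(B) *$g$ is Möbius, and $g(y)$ is a value at $y$ for all $x\in E$ and all $y\in S_x$.*

*Proof.* After a countable decomposition, we may assume that there are a ball $W$ and a single analytic function $\varphi(\omega,y)$ with $\varphi_x=\varphi(\omega_x,\cdot)$ on $S_x\cap W\neq\varnothing$.

Choose a connected analytic submanifold $M$ of the parameter space, of least dimension, that contains $\omega_x$ for a non-null set of $x$. Discard the other $x$. The zero set of a nonzero analytic function lies in countably many analytic hypersurfaces. Minimality therefore gives the following property.

(∗) *An analytic function on a connected open part of $M$ that vanishes at $\omega_x$ for a non-null set of $x$ is identically zero.*

The maps $\omega\mapsto x$ and $\omega\mapsto c$ have generic rank $d$ on $M$: the first because $G$ is non-null, and the second by (∗) and regularity. Shrink $M$ around an essential parameter, so that these maps and $\omega\mapsto(x,t)$ have constant rank. The derivative $\partial_\omega H_\omega(y)$ vanishes for at most one $y\in S_\omega$. After shrinking $W$ and $M$, it does not vanish for $y\in S_\omega\cap W$. Keep only the essential points of $G$.

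By Lemma 1.2, there are $x,u\in G$ whose subspheres cross at some $y_0\in W$. For $\omega$ near $\omega_x$, $\tilde\omega$ near $\omega_u$, and $y\in S_\omega\cap S_{\tilde\omega}$ near $y_0$, we claim that
$$H'_{\tilde\omega}(\varphi(\omega,y))=0.$$
This holds by (3.3) when both parameters come from $G$. In general, parametrize the transversal intersection analytically and apply (∗) to each parameter in turn.

Fix $y$ near $y_0$. The parameters $\tilde\omega$ with $y\in S_{\tilde\omega}$ form a hypersurface, on which $c$ has rank at least $d-1$. The unit vectors $c(\tilde\omega)$ therefore span at least $d$ dimensions. So $\varphi(\omega,y)$ lies on a line that does not depend on $\omega$, and has at most two possible positions. It is thus constant on the connected hypersurface of parameters $\omega$ near $\omega_x$ with $y\in S_\omega$. This defines an analytic map $g(y)=\varphi(\omega,y)$ on a neighborhood $V$ of $y_0$.

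The rank of $g$ is at least $d-1$. If it were $d-1$ everywhere, the image would locally be one analytic hypersurface containing open pieces of all nearby $S'_\omega$. This is impossible, since $c$ has rank $d$. So $dg$ is invertible off a null set. By Lemma 1.1(a), we can shrink $V$ and $M$, keeping a non-null family $E$ whose subspheres meet $V$, so that $g$ is a local diffeomorphism.

Suppose that $g$ is not Möbius. If $(x,t)$ had rank $d+1$, we could apply Proposition 2.1 with a constant function $t$, which is not of the form $\langle x,b\rangle$. So the rank is $d$. Then $t$ is locally an analytic function of $x$. So is $(c,t')$, because $S_\omega$ determines $S'_\omega$ through $g$. Proposition 2.1 shows that $g$ is central and that (A) holds.

Suppose now that $g$ is Möbius, so that $S'_x=g(S_x)$ on $E$. If $t$ is linear on a non-null part of $E$, then $(c,t')$ is proportional there to a linear function of $x$. This gives (A) on a non-null subset, with $B$ invertible by regularity.

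Otherwise, shrink $E$ so that $H'_u\circ g$ has the sign of $H_u$ for all $u\in E$, or the opposite sign for all $u\in E$. Keep the essential points. Take $x\in E$ satisfying Lemmas 1.2 and 3.3, let $\varphi$ be any branch on $S_x$, and put $z(y)=g^{-1}(\varphi(y))$. By (3.3) and (1.1), the points $y$, $z(y)$ and $b$ are collinear.

If $z(y)\ne y$ on an open piece of $S_x$, then some $S_u$ with $u\in E$ crosses that piece, and hence a non-null set of them do. Each contains a pair $y,z(y)$, by (3.3). Its hyperplane then contains $b$, so $t(u)=\langle u,b\rangle$ on a non-null set, which we excluded. Thus every branch equals $g$, and (B) follows by closedness. ∎

The next lemma plays the role of external unfolding.

**Lemma 3.5.** *Let $E$ and $g$ satisfy* (B). *If $\gamma\in\Gamma$ and $S_\gamma$ crosses $S_x$ for an essential $x\in E$, then $S'_\gamma=g(S_\gamma)$, and $H'_\gamma\circ g$ has the sign of $H_\gamma$.*

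*Proof.* The subsphere $S_\gamma$ crosses $S_u$ for a non-null set of $u\in E$. By (3.3), $g(S_\gamma\cap S_u)\subset S'_\gamma$ for these $u$. Subspheres cutting the same section from $S_\gamma$ have their centers on one great circle. So two different sections occur, and together they span the hyperplane of $S_\gamma$. This gives the first claim, and (3.3) along $S_x$ gives the second. ∎

**Lemma 3.6.** *In Lemma 3.4, if $G\subset\mathcal B_4$, then $g$ is orthogonal and $c=g$ on $E$.*

*Proof.* We construct triples $(E_i,V_i,g_i)$, starting from $(E_0,V_0,g_0)=(E,V,g)$. Given one, restrict attention to a non-null part of $E_i$ whose radii lie in some interval $[3R_i/4,R_i]$ with $R_i\le r_1$, and then to its essential points. Let $G_{i+1}$ be the union of the sets $S_x\cap V_i$ over these points. It is non-null by Lemma 1.1(a). For each $y\in G_{i+1}$, choose a cut over $y$ with $c(y)=g_i(y)$. Then (3.6) holds, because $g_i$ is a local diffeomorphism.

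For $i\ge1$, we stop in either of two cases.

1. $E_i$ satisfies (A). Since $c=g_{i-1}$ on $E_i$ and $g_{i-1}$ is central, Lemma 2.2(b) and analyticity show that $g_{i-1}$ is orthogonal.
2. $E_i$ satisfies (B), and a non-null part of $G_{i+1}$ has radii below $3R_i/2$. A subsphere centered on $S_x$, with less than twice its radius, crosses $S_x$. Lemmas 3.5 and 2.2(a) then show that $g_i$ is orthogonal.

Otherwise we apply Lemmas 3.3 and 3.4 to $G_{i+1}$, keeping only the radii of at least $3R_i/2$ when $i\ge1$. This gives the next triple.

We have $R_{i+1}\ge3R_i/2$ for $i\ge1$, so the construction stops, and $\sum_{i\ge1}R_i\le3r_1$. Since $E_1\subset\mathcal B_5$, all the families to which we applied the lemmas have their subspheres in $\mathcal B_8$.

Thus some $g_i$ is an orthogonal map $Q$. For $x\in E_i$ we have $S'_x=QS_x$, and (3.3) at a point of $G_{i+1}\setminus S_x$ gives $c(x)=Qx$. If $i\geq1$, then $g_{i-1}=Q$ on the non-null set $E_i$, and hence on $V_{i-1}$. Descending to $i=0$ proves the lemma. ∎

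**Proposition 3.7.** *Let $\Gamma$ be a closed set of cuts, and let $f$ select a value at each point of $\mathcal X$. If* (3.3) *and* (3.4) *hold, there is an orthogonal $Q$ such that $Qx$ is the only value at each $x\in\mathcal X$.*

*Proof.* Lemmas 3.2–3.6 give an orthogonal $Q$ such that $Qx$ is a value at $x$ on a non-null subset of $\mathcal B_2$. We may assume that $Q$ is the identity. Let $F$ be the set of $y$ such that $y$ is a value at $y$. Make $F\cap\mathcal B_4$ a regular family by choosing cuts with $c(x)=x$.

For almost every $x$ in this family, every branch is the identity. Otherwise, we could choose branches without fixed points for a non-null set of $x$, and Lemma 3.6 would force $g$ to be the identity, a contradiction. Hence $S_x\subset F$ for almost every $x\in F\cap\mathcal B_4$.

Applying Lemma 1.1(a) countably many times, we obtain $F_0\subset F\cap\mathcal B_4$, with null complement, with the following property. Each $x\in F_0$ is essential, has $S_x\subset F$, and has almost all of $S_x\cap\mathcal B_4$ in $F_0$.

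Call a finite union $K$ of subspheres $S_x$, $x\in F_0$, a *chain* if its members are connected through crossings. An affine function taking both signs on $K$ does so on one member. Indeed, otherwise it is nonnegative on some member and nonpositive on one that crosses it. It then has at least two zeros on each, so it vanishes on both, and therefore everywhere.

We claim that some chain in $\mathcal B_5$ is contained in no closed cap of radius $r_1$. Start with $K=S_{x_0}$, where $x_0\in F_0\cap\mathcal B_2$. Let $\Omega(K)$ be the union of the caps bounded by the members of $K$; it will always contain $x_0$.

Suppose that $K$ lies in a closed cap of radius $r_1$ about some $z$. By convexity, so does $\Omega(K)$, and therefore $K\subset\mathcal B_4$. Choose $y\in K\cap F_0$ so close to a point of $K$ farthest from $z$ that a third of the cap of radius $r_0$ about $y$ lies outside $\Omega(K)$. If $S_y$ crosses a member of $K$, add it to $K$. If not, then $S_y$ encloses $K$, and we replace $K$ by $S_y$. In both cases $\Omega(K)$ grows, and its measure increases by at least a fixed amount. The process must stop, which proves the claim.

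Every cut centered at a point $u$ with $\operatorname{dist}(u,K)<r_0$ now takes both signs on $K$. By Lemma 3.5, it has $H'_\gamma=H_\gamma$, so $u\in F$. Let $O$ be the component of the interior of $F$ containing $K$.

If $\gamma\in\Gamma$ is centered at a point $u$ with $\operatorname{dist}(u,O)<r_0$, then $H_\gamma$ takes both signs on $O$, so $S_\gamma$ meets $O$. Then (3.3) gives $H'_\gamma=H_\gamma$, so $u$ is the only value at $u$. Hence $O$ is closed in the interior of $\mathcal X$, and equals it by connectedness. As $O$ is then dense in $\mathcal X$, the conclusion holds at every $u\in\mathcal X$. ∎

**Theorem 3.8.** *Let $p\ge3$ and $0<r_0\le r_1<\pi/2$. Suppose that the interior of $\mathcal X\subset\mathbb S$ is connected, is dense in $\mathcal X$, and contains an open cap of radius $8r_1$. For any function $r:\mathcal X\to[r_0,r_1]$, every map $f:\mathcal X\to\mathbb S$ that respects $r$ is the restriction of an orthogonal transformation.*

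*Proof.* Apply Proposition 3.7 to the set $\Gamma$ built from $f$ and $r$. ∎

*Remark 3.9.* This recovers the case $p\ge3$ of [5, Th. 3.7]. Let $f$ weakly preserve all triplet comparisons and be non-constant on a small open cap. On that cap it is continuous and injective [5, Lem. 3.2 and 3.4]. A tie in (3.2) would send the open set of points at intermediate distances into a hyperplane, contrary to invariance of domain. So Theorem 3.8 applies on the cap, and [5, Lem. 3.6] locates the remaining objects. Non-constancy has to be assumed on a cap: on the union of a small cap and a distant point, collapsing the cap weakly preserves all comparisons.

### 3.3 Discrete asymptotic setting

We return to problem (3.1). The radii may be chosen anew for each $n$, with full knowledge of the sample.

**Theorem 3.10.** *Let $\mathcal X$ be compact and as in Theorem 3.8. Let $x_1,x_2,\dots\in\mathcal X$ have empirical measures converging weakly to a measure $\mu$ with an almost everywhere positive density on $\mathcal X$. For each $n$, choose any radii $\rho_{n1},\dots,\rho_{nn}\in[r_0,r_1]$, and let $x'_{n1},\dots,x'_{nn}$ solve* (3.1). *Suppose that no weak limit point of the empirical measures of these solutions charges an affine hyperplane. Then*
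$$\min_{Q\in O(p)}\ \max_{i\le n}\|x'_{ni}-Qx_i\|\to0.$$

*Proof.* It suffices to find, within any subsequence, a further subsequence along which the conclusion holds. Put $t'_{ni}=\min_{j\in N_i}\langle x'_{ni},x'_{nj}\rangle$. Pass to a subsequence along which the sets of cuts
$$\{(x_i,\cos\rho_{ni},x'_{ni},t'_{ni}):i\le n\}$$
converge in Hausdorff distance to a compact set $\Gamma$, and the empirical measures of the pairs $(x_i,x'_{ni})$ converge to a measure $\Lambda$. Then $\Gamma$ satisfies (3.3), and every point of $\mathcal X$ has a value. The measure $\Lambda$ has first marginal $\mu$ and is carried by the pairs $(y,c)$ with $c$ a value at $y$.

Let $\Gamma_0\subset\Gamma$ be countable and dense. The second marginal of $\Lambda$ gives no mass to $\bigcup_{\gamma\in\Gamma_0}S'_\gamma$. So almost every $y\in\mathcal X$ has a value outside this union. Let $f(y)$ be such a value when there is one, and any value otherwise. Then (3.4) holds.

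By Proposition 3.7, there is an orthogonal $Q$ such that every cut in $\Gamma$ has $c=Qx$. Hausdorff convergence now gives $\max_i\|x'_{ni}-Qx_i\|\to0$. ∎

For example, draw the objects uniformly from $\mathbb S$, and let object $i$ name its $k_i$ nearest neighbors without ordering them. The $k_i$ may be arbitrary in $[\alpha n,\beta n]$, where $0<\alpha\le\beta<1/2$. By the uniform law of large numbers for caps, almost surely the radii eventually lie in a compact subinterval of $(0,\pi/2)$, so the theorem applies.

Some condition on the solutions is needed, since constant configurations solve (3.1). We do not know whether it is enough to exclude constant limits.
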